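# Generalization Error Curves for Finite-width ReLU Networks down to the Minimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact generalization error curves are known for kernel gradient descent, where they serve as a model for neural networks. We prove such a curve for the network itself. We consider a two-layer ReLU network in the standard tangent kernel scaling, with both layers trained by gradient descent on noisy data from $\mathbb S^d$, $d\ge3$. We determine its error up to a factor $1+o_{\mathbb P}(1)$, jointly in the sample size $n$, the number of steps $t$ and the width $m$. The error is the kernel curve plus an explicit third term of order $t^{-1/(d+1)}/m$. This identifies the width at which the kernel prediction becomes correct. For uniform inputs, the formula holds down to widths within a polylogarithmic factor of the effective dimension. In particular, on a natural class with minimax rate $n^{-(d+1)/(2d+1)}$, gradient descent attains this rate with $n^{d/(2d+1)}$ neurons up to logarithms. No training method can attain it with a polynomially narrower two-layer ReLU network.

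## 1 Introduction

Kernel regression owes much of its present interest to the neural tangent kernel (NTK) [2]. As the width of a suitably scaled network tends to infinity, gradient descent on its weights becomes gradient descent in a reproducing kernel Hilbert space (RKHS). This limit is understood very precisely. Li, Gan, Shi and Lin [1] proved that its error is an explicit bias plus an explicit variance, up to a factor $1+o_{\mathbb P}(1)$, and proposed this curve as a description of wide networks.

Whether the curve describes a network of moderate size is a different question. The usual comparisons between a ReLU network and its kernel limit require heavy over-parametrization. Yet after $t$ steps the kernel method has fitted only about $t^{d/(d+1)}$ degrees of freedom. One would like to know how wide the network must be to follow the kernel curve, what replaces the curve below that width, and whether gradient descent can train a network that is no larger than the statistical problem requires.

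We answer these questions for two-layer ReLU networks on the sphere. Let $f_t$ be the network with $2m$ neurons after $t$ steps of gradient descent on $n$ samples, and let $f^*$ be the regression function. We prove that

$$
\|f_t-f^*\|_{L^2}^2=(1+o_{\mathbb P}(1))\Big(\mathcal R^2(t;f^*)+\frac{\sigma^2}{n}\mathcal N(t)+\frac1m\mathcal W(t;f^*)\Big).
$$

The first two terms form the curve of [1]. The third is deterministic and explicit, and $\mathcal W(t;f^*)\asymp t^{-1/(d+1)}$. The left side is the realized error, with no averaging over the noise or the initialization. Section 3 gives the precise statement.

Two consequences follow. At the optimal stopping time, the kernel prediction becomes correct at the width $m\asymp n/t$, which is polynomially smaller than $n$. Moreover, ordinary gradient descent attains a nonparametric minimax rate with $o(\sqrt n)$ parameters, the smallest possible number for this architecture up to logarithms.

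The proof treats the finite width and the motion of the neurons as perturbations relative to the frequencies that gradient descent has resolved. To reach the minimal width, we also analyze, in supremum norm, the field of forces acting on the neurons.

### 1.1 Related works

**Exact curves for kernel methods.** Learning curves of kernel ridge regression were predicted in [3], and their rates were established in [4]. Exact constants for analytic spectral algorithms are due to [1]. Cheng [5] treats weaker regularization under concentration assumptions on the features. All these estimators are linear in the labels.

**Rates for trained networks.** Minimax upper bounds for over-parametrized networks appear in [6], and for ReLU networks of polynomial width in [7, 8]. The closest small-width result is that of Nguyen and Mücke [9]. For smooth activations and source exponent $s\ge1$, they obtain the optimal rate when $m\gtrsim t^s$, up to logarithms. Welper [10] proves approximation bounds for under-parametrized networks trained on the population loss, with a loss in the rate. For classification with a margin, polylogarithmic width suffices [11]. These works do not determine the error curve of the network.

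**Random features and scaling laws.** The number of frozen features needed for regression and quadrature was studied in [12, 13], and optimal approximation with fixed neurons in [14]. Defilippis, Loureiro and Misiakiewicz [15] obtain a deterministic equivalent for random feature ridge regression under a Hanson–Wright-type assumption. The order of our width term, and hence the exponent of our threshold, agree with their scaling laws. Related dynamical predictions for linear models appear in [16]. Our contribution is to prove the law, with exact constants, for a nonlinear and nonsmooth network. We keep the standard output scale and do not enlarge it to force linearization as in [17].

## 2 Preliminaries

### 2.1 The network and gradient descent

Fix $d\ge3$, and let $\nu$ be the uniform probability measure on $\mathbb S=\mathbb S^d\subset\mathbb R^{d+1}$. We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mu$, $y_i=f^*(x_i)+\xi_i$ and $\mathbb E[\xi_i\mid x_i]=0$.

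**Assumption 1 (Design).** The measure $\mu$ has a density with respect to $\nu$ that lies between two positive constants.

The network is

$$
f(x;\theta)=\frac1{\sqrt{2m}}\sum_{j=1}^{2m}a_j\,(w_j\cdot x)_+,\qquad\theta=(a_j,w_j)_{j\le2m}.
$$

We use a mirrored initialization, as in [6, 9]. Draw $\omega_1,\dots,\omega_m$ from $\nu$, independently of each other and of the data, and put $\omega_{j+m}=\omega_j$. Set $w_j^0=\omega_j$ for all $j$, and $a_j^0=1=-a_{j+m}^0$ for $j\le m$.

All parameters are trained by gradient descent on $\frac1{2n}\sum_i(f(x_i;\theta)-y_i)^2$ with a fixed step size $\eta\in(0,1]$. The derivative of the ReLU at zero is taken to be zero. We write $f_k=f(\cdot\,;\theta^k)$, so that $f_0=0$.

### 2.2 The neural tangent kernel

Put $\phi_\omega(x)=x\,\mathbf 1\{\omega\cdot x>0\}$ and $M_\omega=I+\omega\omega^\top$. The NTK is

$$
\Theta(x,x')=\int\phi_\omega(x)\cdot M_\omega\phi_\omega(x')\,d\nu(\omega),\qquad \Theta(x,x)=\frac{d+2}{2d+2}<1 .
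$$

A *field* is a map $\mathbb S\to\mathbb R^{d+1}$. For a field $v$ and a finite signed measure $r$, define

$$
Sv=\int\phi_\omega\cdot v(\omega)\,d\nu(\omega),\qquad S^*r(\omega)=\int\phi_\omega\,dr,\qquad Tr=SMS^*r=\int\Theta(\cdot,x)\,dr(x).
$$

We identify a function $u$ with the measure $u\mu$, so that $T$ is the usual integral operator on $L^2=L^2(\mu)$. Let $\mu_n$ be the empirical measure of the inputs, and put

$$
T_Xu=T(u\mu_n),\qquad P_k=(I-\eta T)^k,\qquad\hat P_k=(I-\eta T_X)^k .
$$

These operators map bounded functions to functions defined at every point.

The RKHS of $\Theta$ is $\mathcal H=\{Sv:v\in L^2(\nu)\}$, and $\|g\|_{\mathcal H}^2$ is the minimum of $\int v\cdot M^{-1}v\,d\nu$ subject to $Sv=g$. We denote the minimizer by $Jg$. Then

$$
\|Sv\|_{\mathcal H}\le\|v\|_{L^2(\nu)},\qquad\|Jg\|_{L^2(\nu)}\le\sqrt2\|g\|_{\mathcal H},\qquad J(Tr)=MS^*r. \tag{1}
$$

The interpolation spaces are $[\mathcal H]^s=T^{s/2}L^2$.

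**Spherical harmonics.** Let $\Pi_\ell$ be the projection in $L^2(\nu)$ onto the harmonics of degree $\ell$. Their dimension is $d_\ell\asymp(\ell+1)^{d-1}$. Put $\gamma_\ell=\ell(\ell+d-1)$. For a harmonic $Y$ of degree $\ell$, the Funk–Hecke formula gives $\int(w\cdot x)_+Y(x)\,d\nu(x)=b_\ell|w|Y(w/|w|)$. By [18, Appendix D], $b_0,b_1\ne0$, $b_\ell=0$ for odd $\ell\ge3$, and

$$
|b_\ell|=c_d\,\Gamma\big(\tfrac{\ell-1}2\big)\big/\Gamma\big(\tfrac{\ell+d+2}2\big)\qquad\text{for even }\ell\ge2. \tag{2}
$$

Differentiation in $w$ yields

$$
S^*(Y\nu)(\omega)=b_\ell\big(Y(\omega)\omega+\nabla Y(\omega)\big),\qquad T(Y\nu)=\lambda_\ell Y,\qquad\lambda_\ell=b_\ell^2(\gamma_\ell+2), \tag{3}
$$

where $\nabla$ is the spherical gradient. The nonzero $\lambda_\ell$ are of order $(\ell+1)^{-d-1}$. Thus $\mathcal H$ consists of the sums of a linear function and an even function of Sobolev smoothness $(d+1)/2$. If $c^\perp$ is the component of $c\in\mathbb R^{d+1}$ orthogonal to $\omega$, the addition theorem gives

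$$
\|\Pi_\ell(\phi_\omega\cdot c)\|_{L^2(\nu)}^2=d_\ell b_\ell^2\big[(c\cdot\omega)^2+\gamma_\ell|c^\perp|^2/d\big]. \tag{4}
$$

On $\mathcal H$, the quadratic form of $T$ is $\|g\|_{L^2}^2$. By Assumption 1, $T$ is comparable in operator order to its counterpart for $\mu=\nu$. Hence its eigenvalues are of order $j^{-\beta}$, where $\beta=(d+1)/d$, and

$$
\sup_x\|(T+1/t)^{-1/2}\Theta(x,\cdot)\|_{\mathcal H}^2\lesssim\sum_\ell\frac{d_\ell\lambda_\ell}{\lambda_\ell+1/t}\lesssim t^{1/\beta}. \tag{5}
$$

### 2.3 Notations

The norms of $L^2(\mu_n)$ and $L^q(\nu)$ are $\|\cdot\|_n$ and $\|\cdot\|_q$, and $\|\cdot\|_\infty$ is the pointwise supremum. Constants in $\lesssim$ and $\asymp$ do not depend on $n,m,t$ or on step indices. "With high probability" means with probability tending to one as $n\to\infty$. Sums over $N$ run over $1,2,4,8,\dots$.

## 3 Main results

### 3.1 More assumptions

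**Assumption 2 (Noise).** We have $\mathbb E[\xi^2\mid x]=\sigma^2>0$. There is a constant $C$ with $\mathbb E[e^{u\xi}\mid x]\le e^{Cu^2}$ for all $u\in\mathbb R$.

**Assumption 3 (Source).** The function $f^*$ is not constant, and one of the following holds.

- **(S1)** $f^*\in[\mathcal H]^s$ for some $s>1+\frac2{d+1}$.
- **(S2)** $\mu=\nu$, and $f^*=Sv$ with $\|v\|_p<\infty$ for some $p>\frac{2d}{d-2}$.

When $\mu=\nu$, (S1) implies (S2). Indeed, by (1) and (3), the field $Jf^*$ then has Sobolev smoothness $(s-1)(d+1)/2>1$, and the Sobolev embedding applies. Condition (S2) itself requires only integrability of the representing field.

### 3.2 Main theorem

Let $v^*=Jf^*$, and define

$$
\mathcal R^2(t;f^*)=\|P_tf^*\|_{L^2}^2,\qquad\mathcal N(t)=\operatorname{Tr}\big[(I-P_t)^2\big],\qquad\mathcal W(t;f^*)=\int\big\|P_t(\phi_\omega\cdot v^*(\omega))\big\|_{L^2}^2\,d\nu(\omega).
$$

The first two quantities are those of [1] for the gradient descent filter. The eigenvalue decay gives $\mathcal N(t)\asymp t^{1/\beta}$.

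**Theorem 3.1.** *Under Assumptions 1–3 there is a constant $A$, depending only on $d$ and on $s$ or $p$, with the following property. Suppose that $t=t(n)$ and $m=m(n)$ satisfy $(\ln n)^A\le t^{1/\beta}\le n(\ln n)^{-A}$ and*

$$
m\ge(\ln n)^A\Big(1+\frac{t^{1+1/\beta}}n\Big)^3\times\begin{cases}t^{(d+2)/(d+1)}&\text{under (S1)},\\ t^{d/(d+1)}&\text{under (S2)}.\end{cases} \tag{6}
$$

*Then*

$$
\|f_t-f^*\|_{L^2}^2=(1+o_{\mathbb P}(1))\Big(\mathcal R^2(t;f^*)+\frac{\sigma^2}n\mathcal N(t)+\frac1m\mathcal W(t;f^*)\Big), \tag{7}
$$

*and $\mathcal W(t;f^*)\asymp t^{-1/(d+1)}$. If $\mu=\nu$, then moreover*

$$
\mathcal W(t;f^*)=(1+o(1))\,\frac{\operatorname{Tr}(TP_t^2)}d\sum_{\ell:\,\lambda_\ell>0}\frac{\gamma_\ell}{\gamma_\ell+2}\,\frac{\|\Pi_\ell f^*\|_2^2}{\lambda_\ell}. \tag{8}
$$

The cubic factor in (6) is bounded for $t\lesssim n^{(d+1)/(2d+1)}$. This range contains the minimax stopping time for every source exponent $s\ge1$. In this range, under (S2), the width only has to exceed the effective dimension $\mathcal N(t)$ by a polylogarithmic factor.

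### 3.3 Discussion

**Validity of the kernel prediction.** The ratio of the third term of (7) to the second is of order $n/(mt)$. This gives the following criterion.

**Corollary 3.2 (Sharp width threshold).** *In Theorem 3.1, suppose that $\mathcal R^2(t;f^*)=O(\mathcal N(t)/n)$. Then the ratio*

$$
\frac{\|f_t-f^*\|_{L^2}^2}{\mathcal R^2(t;f^*)+\sigma^2\mathcal N(t)/n}
$$

*is of order $1+n/(mt)$ in probability. It converges to one in probability if and only if $mt/n\to\infty$.*

Under (S1) we have $\mathcal R^2(t;f^*)\lesssim t^{-s}$, so the corollary applies from the minimax stopping time $t_*\asymp n^{\beta/(s\beta+1)}$ on. At $t_*$ the threshold is

$$
m_*=n/t_*\asymp t_*^{\,s-1/(d+1)} .
$$

This exceeds the right side of (6) by a power of $n$. The theorem therefore describes both sides of the threshold, for every design allowed by Assumption 1.

**Narrow networks should be trained longer.** The width term decreases with $t$. Suppose that (S2) holds, that $\mathcal R^2(t;f^*)\asymp t^{-s}$ with $s>1$, and that $m\ge(\ln n)^{A+1}n^{d/(2d+1)}$. The curve in (7) is then minimized, up to constants, at $t\asymp\max(t_*,n/m)$. The error at that time is of order

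$$
n^{-\frac{s\beta}{s\beta+1}}+n^{-\frac1{d+1}}m^{-\frac d{d+1}} .
$$

Finite width thus causes a saturation effect: below $m_*$, further smoothness of $f^*$ does not improve the rate.

**Minimax optimal rate at the minimal width.** Let $\mathcal F_p=\{Sv:\|v\|_p\le1\}$. We say that an estimator attains a rate on $\mathcal F_p$ if its squared error is $O_{\mathbb P}$ of that rate, uniformly over the class.

**Corollary 3.3 (Minimal width).** *Let $\mu=\nu$, let the noise be $N(0,\sigma^2)$, and let $\frac{2d}{d-2}<p<\infty$.*

1. *The minimax rate on $\mathcal F_p$ is $n^{-(d+1)/(2d+1)}$. Gradient descent attains it with $t\asymp n^{(d+1)/(2d+1)}$ steps and any $m\ge(\ln n)^{A+1}n^{d/(2d+1)}$.*
2. *If an estimator with values in two-layer ReLU networks of width $2m$ attains this rate, then $m\gtrsim(\ln n)^{-2}n^{d/(2d+1)}$.*

The proof is in Appendix B. The rate is the same as on the unit ball of $\mathcal H$.

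**The perturbation argument.** The usual comparison bounds the difference of two kernels uniformly and multiplies it by the training time. At initialization this difference is already of order $m^{-1/2}$, and $tm^{-1/2}$ diverges polynomially in Corollary 3.3 at the smallest widths.

We instead measure perturbations in a norm built from the K-functional between $\mathcal H$ and $L^2$. In this norm they accumulate only logarithmically in time. The perturbation stays small as long as each neuron moves much less than the resolved length scale $t^{-1/(d+1)}$. As in [19], we close the argument by induction on the displacement of the neurons. A Hilbert space bound on the displacement gives case (S1). Case (S2) needs the supremum norm estimates of Section 4.4.

## 4 Proof

### 4.1 Proof sketch

Throughout the proof,

$$
K=t^{1/(d+1)},\qquad D=K^d,\qquad V=tD/n,\qquad U=(V+D/m)^{1/2},\qquad L=\ln n .
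$$

Here $K$ is the resolved frequency and $D$ is the effective dimension. We have $t=KD$, $t^2/n=KV$, $\ln t\lesssim L$ and $U^2/t=D/n+1/(mK)$.

We regard $y$ and $\xi$ as functions on the sample. The *force field* is $h_k=S^*((y-f_k)\mu_n)$. With $\omega_j^k=w_j^k/|w_j^k|$, gradient descent reads

$$
a_j^{k+1}-a_j^k=\frac\eta{\sqrt{2m}}\,w_j^k\cdot h_k(\omega_j^k),\qquad w_j^{k+1}-w_j^k=\frac\eta{\sqrt{2m}}\,a_j^k\,h_k(\omega_j^k). \tag{9}
$$

For $\tau\in[0,1]$, let $(a_j^{k,\tau},w_j^{k,\tau})$ interpolate linearly between steps $k$ and $k+1$. Let $\omega_j^{k,\tau}$ be the direction of $w_j^{k,\tau}$, and put $M_j^{k,\tau}=w_j^{k,\tau}(w_j^k)^\top+a_j^{k,\tau}a_j^kI$. Integrating the derivative of the network along this segment gives, at every $x$, the exact identity

$$
f_{k+1}=f_k+\eta Q_kh_k,\qquad Q_kh=\frac1{2m}\sum_{j=1}^{2m}\int_0^1\phi_{\omega_j^{k,\tau}}\cdot M_j^{k,\tau}h(\omega_j^k)\,d\tau. \tag{10}
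$$

We compare $Q_k$ with its frozen version $\bar Qh=\frac1m\sum_{j\le m}\phi_{\omega_j}\cdot M_{\omega_j}h(\omega_j)$, whose mean is $SMh$. Define

$$
h_k^{\rm sig}=S^*P_kf^*,\qquad z_k=(\bar Q-SM)h_k^{\rm sig},\qquad W_k=\eta\sum_{l<k}P_{k-1-l}z_l,\qquad F_k=\eta\sum_{l<k}\hat P_lT(\xi\mu_n).
$$

The function $W_k$ depends only on the initialization. The function $F_k$ is kernel gradient descent applied to the noise. The central result is the following expansion.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1,*

$$
\|f_t-f^*+P_tf^*-F_t-W_t\|_{L^2}=o_{\mathbb P}(U/\sqrt t).
$$

*This holds uniformly over targets, constant or not, whose norm in (S1) or (S2) is bounded.*

**Organization.** Sections 4.2–4.4 prepare the proof of Theorem 4.1, which is given in Section 4.5. Sections 4.6 and 4.7 evaluate $F_t$ and $W_t$ and complete the proof of Theorem 3.1.

### 4.2 Fundamental controls

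Put $\kappa=\frac d2-\frac{(s-1)(d+1)}2$ under (S1), and $\kappa=d/p$ under (S2). After decreasing $s$ or $p$ if necessary, we have $0<\kappa<d/2-1$. Define

$$
\delta=\frac{L^{-22}\,U}{K(1+V)},\qquad\rho=\delta+\Big(\frac{\ln m}m\Big)^{1/d},\qquad\varepsilon=\frac{L^{-10}\,U}{\sqrt{1+V}},
$$

$$
B=K^\kappa+\begin{cases}\sqrt D\,U&\text{under (S1)},\\ \sqrt{KV(1+V)}&\text{under (S2)}.\end{cases}
$$

We will show that no neuron moves further than $\delta$. The next lemma, verified in Appendix B, collects all that we need from the conditions on $t$ and $m$.

**Lemma 4.2.** *If $A$ and $n$ are large enough, then:*

1. *$D/m,\ D/n,\ 1/D\le L^{-22}$, $K\rho\lesssim L^{-22}$, and $\delta\le\varepsilon\le L^{-10}\min(1,U)$;*
2. *$K^2\delta^2+K\delta(K\rho)^d+L^2t\delta/\sqrt n\lesssim\varepsilon^2$;*
3. *$\delta\ge L/n$ and $\delta\ge L^6B/\sqrt m$.*

**Lemma 4.3.** *Let $|c|\le1$ and $R\ge1$. Then $\phi_\omega\cdot c=g+u$, where $\|g\|_{\mathcal H}^2\lesssim R^d$ and $|u(x)|\le\mathbf 1\{|\omega\cdot x|\le1/R\}$. Consequently, for $a\in\{0,\frac12,1\}$,*

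$$
\sup_\omega\|T^aP_k\phi_\omega\|_{L^2}\lesssim(k+1)^{-a-\frac1{2d+2}}. \tag{11}
$$

*Proof.* Let $g$ be the average of $\phi_{\omega'}\cdot c$ over the cap $|\omega'-\omega|\le1/R$, and use (1). Then $\|P_k(\phi_\omega\cdot c)\|_{L^2}^2\lesssim R^d/(k+1)+1/R$. Taking $R=(k+1)^{1/(d+1)}$ proves (11) for $a=0$. For $a>0$, split $P_k$ into two halves and use $\|T^aP_j\|\lesssim(j+1)^{-a}$. ∎

We call a random point of $\mathbb S$ *nearly uniform* if it lies almost surely within distance $O(\rho)$ of a random point with law $\nu$.

**Lemma 4.4.** *Let $h$ be a vector- or matrix-valued polynomial on $\mathbb S$ of degree at most $3N$.*

1. *We have $\|h\|_q\lesssim N^{d(1-1/q)}\|h\|_1$ for $q\ge1$, and $|h(\omega)-h(\omega')|\lesssim\min(1,N|\omega-\omega'|)\|h\|_\infty$.*
2. *If $\omega,\omega'$ are nearly uniform and $|\omega-\omega'|\le u$ almost surely, then for $q\in\{1,2\}$,*

$$
\big(\mathbb E|h(\omega)-h(\omega')|^q\big)^{1/q}\lesssim\min(1,Nu)\,(1+N\rho)^{d/q}\,\|h\|_q .
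$$

*Proof.* Let $E_N(\omega,z)=N^d(1+N|\omega-z|)^{-d-1}$, and put $h^\sharp(\omega)=\int E_N(\omega,z)|h(z)|\,d\nu(z)$. The kernel $\Lambda_{3N}$ of Lemma A.4 reproduces $h$. Hence $|h|\lesssim h^\sharp$ and

$$
|h(\omega)-h(\omega')|\lesssim\min(1,N|\omega-\omega'|)\big(h^\sharp(\omega)+h^\sharp(\omega')\big).
$$

Part 1 follows from $\|E_N(\cdot,z)\|_q\lesssim N^{d(1-1/q)}$.

A nearly uniform point falls in a cap of radius $a$ with probability $\lesssim(a+\rho)^d$. Summing over dyadic annuli gives $\sup_z\mathbb E\,E_N(\omega,z)\lesssim(1+N\rho)^d$. By Jensen's inequality, $\mathbb E\,h^\sharp(\omega)^q\lesssim(1+N\rho)^d\|h\|_q^q$. This proves part 2. ∎

### 4.3 Concentrations

Let $\nu_m$ be the empirical measure of $\omega_1,\dots,\omega_m$, and let $\tilde T=T+1/t$. By (5) and Lemmas A.1–A.3, the following events hold with high probability.

- **(E1)** $\|\tilde T^{-1/2}(T-T_X)\tilde T^{-1/2}\|\le L\sqrt{D/n}$ on $\mathcal H$. In particular, $\|g\|_{L^2}^2\lesssim\|g\|_n^2+\|g\|_{\mathcal H}^2/t$ for all $g\in\mathcal H$.
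- **(E2)** Every slab $\{x:|z\cdot x|\le u\}$ with $z\in\mathbb S$ has $\mu_n$-measure $\lesssim u+L/n$ and $\nu_m$-measure $\lesssim u+(\ln m)/m$.
- **(E3)** Given the initialization, a point drawn from $\nu_m$ is nearly uniform.

We work on these events from now on. Put $\pi=\mu+\mu_n$, and let $\mathcal G$ be the space $L^2(\pi)$ with the Hilbert norm

$$
\|f\|_{\mathcal G}^2=\min_{g\in\mathcal H}\big\{\|g\|_{\mathcal H}^2+t\|f-g\|_{L^2(\pi)}^2\big\}.
$$

For a measure $r=u\pi$, put $\|r\|_*^2=\|Tr\|_{\mathcal H}^2+\|u\|_{L^2(\pi)}^2/t$. The Cauchy–Schwarz inequality gives

$$
\Big|\int f\,dr\Big|\le\|f\|_{\mathcal G}\|r\|_*. \tag{12}
$$

Since $\mu$ and $\mu_n$ are mutually singular, $\|u\mu_n\|_*^2=\|T_Xu\|_{\mathcal H}^2+\|u\|_n^2/t$, and similarly for $u\mu$. Lemma 4.3 with $R=K$, event (E2) and the fact that $f^*\in\mathcal H$ give, for $k<t$,

$$
\sup_{\omega,\,|c|\le1}\|\phi_\omega\cdot c\|_{\mathcal G}^2\lesssim D,\qquad\|h_k^{\rm sig}\|_2\le\|(P_kf^*)\mu\|_*\lesssim\frac1{k+1}. \tag{13}
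$$

**Lemma 4.5 (Smoothing).** *For $k<t$ and $f\in\mathcal G$,*

$$
\|\hat P_kf\|_{L^2(\pi)}\lesssim(k+1)^{-1/2}\|f\|_{\mathcal G},\qquad\|(\hat P_kf)\mu_n\|_*\lesssim(k+1)^{-1}\|f\|_{\mathcal G}.
$$

*Proof.* Write $f=g+u$ with $\|g\|_{\mathcal H}\le\|f\|_{\mathcal G}$ and $\|u\|_{L^2(\pi)}\le t^{-1/2}\|f\|_{\mathcal G}$. The operator $T_X$ is a positive contraction on $\mathcal H$ and on $L^2(\mu_n)$. On both spaces, $\|T_X^a\hat P_k\|\lesssim(k+1)^{-a}$ for $a\in\{0,\frac12,1\}$. As $\|g\|_n=\|T_X^{1/2}g\|_{\mathcal H}$, both bounds for $g$ follow from (E1).

For $u$, we have $\|\hat P_ku\|_n\le\|u\|_n$ and $\|T_X\hat P_ku\|_{\mathcal H}\lesssim(k+1)^{-1/2}\|u\|_n$. This gives the second bound. The function $u-\hat P_ku=\eta\sum_{l<k}T_X\hat P_lu$ has $\mathcal H$-norm $\lesssim\sqrt t\|u\|_n$ and empirical norm at most $\|u\|_n$. By (E1), its $L^2$-norm is $\lesssim\|u\|_n$. This gives the first bound. ∎

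The next lemma is uniform over all positions that the neurons may reach. For $c=(c_j)_{j\le2m}$, write $\|c\|^2=\frac1{2m}\sum_j|c_j|^2$.

**Lemma 4.6 (Moving features).** *With high probability, the following bounds hold for all $r$, all $c$, and all $\omega_j'\in\mathbb S$ with $|\omega_j'-\omega_j|\le2\delta$:*

$$
\|(\bar Q-SM)S^*r\|_{\mathcal G}\le L\sqrt{D/m}\,\|r\|_*,\qquad\Big\|\frac1{2m}\sum_j\phi_{\omega_j}\cdot c_j\Big\|_{\mathcal G}\lesssim\|c\|, \tag{14}
$$

$$
\Big\|\frac1{2m}\sum_j(\phi_{\omega_j'}-\phi_{\omega_j})\cdot c_j\Big\|_{\mathcal G}\lesssim\varepsilon\|c\|. \tag{15}
$$

*Proof.* Condition on the inputs. Let $Z_\omega$ be the sum of the rank-one operators $\psi\otimes\psi$ on $\mathcal G$, over the coordinates $\psi$ of $M_\omega^{1/2}\phi_\omega$. By (13), $\operatorname{Tr}Z_\omega\lesssim D$. Since $\|SM^{1/2}v\|_{\mathcal G}\le\|v\|_2$, we have $\|\mathbb EZ_\omega\|\le1$. Lemma A.1 gives

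$$
\Big\|\frac1m\sum_{j\le m}Z_{\omega_j}-\mathbb EZ_\omega\Big\|\le L\sqrt{D/m}.
$$

The operator $Z_\omega$ maps the Riesz representer of $r$ to $\phi_\omega\cdot M_\omega S^*r(\omega)$. With (12), this proves the first bound in (14). The second follows from $\|\frac1m\sum_{j\le m} Z_{\omega_j}\|\le2$.

For (15), condition instead on the initialization. Let $\mathcal A$ be the set of all functions on the left of (15) with $\|c\|\le1$. For $f\in\mathcal A$, put $g=\int\Lambda_K(\cdot,z)f(z)\,d\nu(z)$. By (3), $g\in\mathcal H$.

*Population norms.* Let $f^{(N)}$ be the part of $f$ with degrees $N\le\ell+1<2N$. If $u$ has these degrees and $\|u\|_2=1$, then $S^*(u\nu)$ is a polynomial of degree at most $2N$ with $\|S^*(u\nu)\|_2\lesssim N^{-(d+1)/2}$. Apply Lemma 4.4 to this polynomial and to the pair $(\omega_j,\omega_j')$, with $j$ uniform. By duality,

$$
\|f^{(N)}\|_2^2\lesssim\min(1,N\delta)^2(1+N\rho)^dN^{-d-1}.
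$$

Therefore

$$
\|g\|_{\mathcal H}^2+t\|f-g\|_{L^2}^2\lesssim\sum_N\min(N,K)^{d+1}\|f^{(N)}\|_2^2\lesssim K^2\delta^2+K\delta(K\rho)^d. \tag{16}
$$

*Empirical norm.* The values $\phi_{\omega_j'}(x)$ and $\phi_{\omega_j}(x)$ differ only if $|\omega_j\cdot x|\le2\delta$. By (E2) and the Cauchy–Schwarz inequality, $\|f\|_\infty\lesssim\sqrt\delta$. Since $\Lambda_K$ has bounded $L^1$-norm, also $\|g\|_\infty\lesssim\sqrt\delta$.

Let $s_i$ be independent random signs, and let $x_i'$ be i.i.d. points whose density is bounded by a fixed constant. Then

$$
\mathbb E\sup_{f\in\mathcal A}\Big|\frac1n\sum_is_if(x_i')\Big|\le\mathbb E\sup_{|\omega-\omega'|\le2\delta}\Big|\frac1n\sum_is_i(\phi_{\omega'}-\phi_\omega)(x_i')\Big|\lesssim\sqrt{\frac{\delta L}n}. \tag{17}
$$

Indeed, the differences take at most $(n+1)^{2d+2}$ patterns on the sample. By Lemma A.2 and $\delta\ge L/n$, each pattern has $O(n\delta)$ nonzero entries, except on an event of probability $n^{-2}$. The sub-Gaussian maximal inequality then gives (17).

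The same bound holds with $g$ in place of $f$ and $x_i'=x_i$. To see this, fix $e\in\mathbb S$ and write $x_i=R_ie$, where the $R_i$ are i.i.d. rotations with density $\frac{d\mu}{d\nu}(Re)$ with respect to Haar measure. Then $g(x_i)=\int\Lambda_K(e,z)f(R_iz)\,d\nu(z)$. For each $z$, the points $R_iz$ are i.i.d. with bounded density, so we may integrate (17) over $z$.

By symmetrization, contraction [24] and Markov's inequality, with high probability

$$
\sup_{f\in\mathcal A}\big|\|f-g\|_n^2-\|f-g\|_{L^2}^2\big|\le L^2\delta/\sqrt n .
$$

Together with (16) and Lemma 4.2, this proves (15). ∎

We call $\theta^k$ *close* if $|a_j^k-a_j^0|+|w_j^k-w_j^0|\le\delta$ for every $j$. Step $k$ is *admissible* if $\theta^k$ and $\theta^{k+1}$ are both close. In that case $|\omega_j^{k,\tau}-\omega_j|\le2\delta$ and $\|M_j^{k,\tau}-M_{\omega_j}\|\lesssim\delta$. For a field $h$, put

$$
\|h\|_{\nu_m}^2=\int|h|^2d\nu_m,\qquad\Omega_k(h)^2=\frac1{2m}\sum_j|h(\omega_j^k)-h(\omega_j)|^2 .
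$$

**Corollary 4.7.** *On the event of Lemma 4.6, every admissible step satisfies*

$$
\|(Q_k-\bar Q)h\|_{\mathcal G}\lesssim\varepsilon\|h\|_{\nu_m}+\Omega_k(h),\qquad\|Q_kh\|_{\mathcal G}\lesssim\|h\|_\infty,
$$

$$
\|S^*r\|_{\nu_m}\lesssim\|r\|_*,\qquad\Omega_k(S^*r)\lesssim\varepsilon\|r\|_*,\qquad\|(Q_k-SM)S^*r\|_{\mathcal G}\lesssim L^{-10}\|r\|_* .
$$

*Proof.* In (10), first replace $\phi_{\omega_j^{k,\tau}}$ by $\phi_{\omega_j}$, using (15). Then replace $M_j^{k,\tau}h(\omega_j^k)$ by $M_{\omega_j}h(\omega_j)$, using (14). This gives the first line. By (12), the next two bounds are the duals of the second bound in (14) and of (15). The last bound follows from these and the first bound in (14). ∎

We need two more fields that do not depend on the trajectory:

$$
h_k^{\rm noi}=S^*((\xi-F_k)\mu_n),\qquad h_k^{\rm sam}=S^*\big((P_kf^*)(\mu_n-\mu)\big).
$$

For a nonnegative sequence, define $[\![u_k]\!]=\sum_{k<t}\sqrt{t/(t-k)}\,u_k$. This dominates $\sum_{k<t}u_k$. Splitting each sum at its midpoint shows that

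$$
[\![(k+1)^{-1}]\!]\lesssim L,\quad[\![(k+1)^{-1/2}]\!]\lesssim\sqrt t,\quad[\![1]\!]\lesssim t,\quad\Big[\!\!\Big[\sum_{l<k}\frac{u_l}{k-l}\Big]\!\!\Big]\lesssim L[\![u_k]\!]. \tag{18}
$$

**Lemma 4.8.** *With high probability, for all $k<t$,*

$$
\|h_k^{\rm noi}\|_\infty\lesssim\sqrt{\frac{DL}{n(k+1)}},\qquad\sup_{|\omega-\omega'|\le2\delta}|h_k^{\rm noi}(\omega)-h_k^{\rm noi}(\omega')|\lesssim\sqrt{\frac{\delta L}n}. \tag{19}
$$

*Also with high probability,*

$$
[\![\|z_k\|_{\mathcal G}]\!]\lesssim L^2U,\qquad[\![\|(\bar Q-SM)h_k^{\rm noi}\|_{\mathcal G}]\!]+[\![\|h_k^{\rm sam}\|_\infty]\!]\lesssim L^{-9}U, \tag{20}
$$

$$
\|S^*(\xi\mu_n)\|_\infty+\sup_{\omega,\omega'}\Big\|\int\phi_\omega\phi_{\omega'}^\top\,d(\mu_n-\mu)\Big\|\le\frac L{\sqrt n}. \tag{21}
$$

*Proof.* On the sample, $\xi-F_k=\hat P_k\xi$. Hence $h_k^{\rm noi}(\omega)=\frac1n\sum_i\xi_i(\hat P_k\phi_\omega)(x_i)$. Lemma 4.5 and (13) give $\|\hat P_k\phi_\omega\|_n^2\lesssim D/(k+1)$. Event (E2) gives $\|\hat P_k(\phi_\omega-\phi_{\omega'})\|_n^2\lesssim\delta$ for $|\omega-\omega'|\le2\delta$. Condition on the inputs, and take a sub-Gaussian union bound over the polynomially many patterns and steps. This proves (19).

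If a field $h$ depends only on the data, independence and (13) give

$$
\mathbb E\big[\|(\bar Q-SM)h\|_{\mathcal G}^2\mid\text{data}\big]\lesssim\frac Dm\|h\|_2^2 .
$$

Lemma A.2 gives $\mathbb E\|h_k^{\rm sam}\|_\infty\lesssim n^{-1/2}\|P_kf^*\|_{L^2}\lesssim(n(k+1))^{-1/2}$. By (13), (18), (19) and Markov's inequality, the three sums in (20) are at most constant multiples of $L^2\sqrt{D/m}$, $L^2\sqrt{VD/m}$ and $L\sqrt{V/D}$. Lemma 4.2 now yields (20). Finally, (21) follows from Lemma A.2 and Markov's inequality. ∎

### 4.4 Supremum norm estimates on the neuron sphere

In this subsection $\mu=\nu$. For a field $H$, define

$$
\|H\|_{\mathcal C}=\|H\|_\infty+\sup_{\omega\ne\omega'}\frac{|H(\omega)-H(\omega')|}{\sqrt{K|\omega-\omega'|}} .
$$

**Lemma 4.9.** *On (E3), for every $k<t$ and every admissible step $l$,*

$$
\|S^*P_kSv\|_{\mathcal C}\lesssim\frac{K^{d/p}\|v\|_p}{k+1},\qquad\|S^*P_kQ_lH\|_{\mathcal C}\lesssim\frac{\|H\|_\infty}{k+1},
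$$

$$
\|S^*P_k(Q_l-SM)H\|_{\mathcal C}\lesssim\frac{\sqrt{K\rho}\,\|H\|_{\mathcal C}}{k+1}.
$$

*Proof.* Consider the matrix kernel $G_k(z,\omega)=\int\phi_z(P_k\phi_\omega)^\top d\nu$. With the cutoff $\chi$ of Lemma A.4, put $\chi_1(\ell)=\chi(\ell)$, and $\chi_N(\ell)=\chi(\ell/N)-\chi(2\ell/N)$ for $N\ge2$. Write $\mathcal Du=u\,\omega+\nabla u$, and let $\Pi_\ell(z,\omega)$ be the kernel of $\Pi_\ell$. By (3),

$$
G_k=\sum_NG_{k,N},\qquad G_{k,N}=\mathcal D_z\mathcal D_\omega^\top\Psi_{k,N},\qquad\Psi_{k,N}=\sum_\ell\chi_N(\ell)\,b_\ell^2(1-\eta\lambda_\ell)^k\,\Pi_\ell(z,\omega).
$$

The series converges uniformly by (4). We claim that

$$
\sup_z\|G_{k,N}(z,\cdot)\|_1\lesssim g_{k,N}:=N^{-d-1}\exp(-ckN^{-d-1}). \tag{22}
$$

For bounded $N$ this is immediate. For large $N$, use (2) and (3) to extend $b_\ell^2$ and $\lambda_\ell$ from even integers to a real variable $x$. By the standard polygamma estimates, the $j$-th derivatives of their logarithms are $O(x^{-j})$ for $j\ge1$. Hence $-\ln(1-\eta\lambda_x)$ is of order $x^{-d-1}$, with $j$-th derivative $O(x^{-d-1-j})$. As a function of $\ell/N$, the multiplier of $\Psi_{k,N}$ therefore has derivatives of any fixed order bounded by $CN^{-2}g_{k,N}$.

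Restricting to even degrees amounts to averaging over $\pm\omega$. Lemma A.4 thus gives $\sup_z\|\Psi_{k,N}(z,\cdot)\|_1\lesssim N^{-2}g_{k,N}$. Reproduce $\Psi_{k,N}$ in each variable by $\Lambda_{3N}$, and let the derivatives fall on these two kernels. Each derivative costs a factor $O(N)$, which proves (22).

By Lemma 4.4, a polynomial field of degree at most $3N$ satisfies $\|H\|_{\mathcal C}\lesssim(1+\sqrt{N/K})\|H\|_\infty$. Since $d+\frac12<d+1$ and $k+1\le K^{d+1}$,

$$
\sum_N(1+N/K)^{d+1/2}g_{k,N}\lesssim\frac1{k+1}. \tag{23}
$$

It therefore suffices to bound each dyadic block in supremum norm. For the first estimate, Lemma 4.4 and Hölder's inequality bound block $N$ by $CN^{d/p}g_{k,N}\|v\|_p$.

For the other two, draw $j$ and $\tau$ uniformly. By (E3), we can couple them with $\omega\sim\nu$ so that $\omega'=\omega_j^{l,\tau}$ and $\omega''=\omega_j^l$ are within $O(\rho)$ of $\omega$. Then $M'=M_j^{l,\tau}$ is within $O(\rho)$ of $M_\omega$. At a point $z$, block $N$ of $S^*P_kQ_lH$ and block $N$ of $S^*P_kSMH$ are

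$$
\mathbb E\big[G_{k,N}(z,\omega')M'H(\omega'')\big]\qquad\text{and}\qquad\mathbb E\big[G_{k,N}(z,\omega)M_\omega H(\omega)\big].
$$

Lemma 4.4 with $q=1$ gives

$$
\mathbb E|G_{k,N}(z,\omega')-G_{k,N}(z,\omega)|\lesssim\big(N\rho+(N\rho)^d\big)g_{k,N}\lesssim K\rho\,(1+N/K)^dg_{k,N}.
$$

Moreover, $|M'H(\omega'')-M_\omega H(\omega)|\lesssim\sqrt{K\rho}\,\|H\|_{\mathcal C}$. So the first block is $\lesssim(1+N/K)^dg_{k,N}\|H\|_\infty$, and the difference of the two blocks is $\lesssim\sqrt{K\rho}\,(1+N/K)^dg_{k,N}\|H\|_{\mathcal C}$. Now apply (23). ∎

### 4.5 The trajectory

*Proof of Theorem 4.1.* We work on the intersection of the events above. Put

$$
e_k=f_k-(I-P_k)f^*-F_k .
$$

Then $e_0=0$, and

$$
h_k=h_k^{\rm sig}+h_k^{\rm noi}+h_k^{\rm sam}-S^*(e_k\mu_n). \tag{24}
$$

The increments of $(I-P_k)f^*$ and $F_k$ are $\eta SMh_k^{\rm sig}$ and $\eta SMh_k^{\rm noi}$. Thus (10) gives

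$$
e_{k+1}=(I-\eta T_X)e_k+\eta(z_k+z_k'), \tag{25}
$$

where

$$
z_k'=(Q_k-\bar Q)h_k^{\rm sig}+(Q_k-SM)h_k^{\rm noi}+Q_kh_k^{\rm sam}-(Q_k-SM)S^*(e_k\mu_n).
$$

Suppose that $\theta^0,\dots,\theta^{k_0}$ are close for some $k_0\le t$. This is true for $k_0=0$. No constant below depends on $k_0$.

**Step 1: stability.** Put $\alpha_k=\|e_k\mu_n\|_*\mathbf 1\{k\le k_0\}$ and $\alpha_k'=\|z_k'\|_{\mathcal G}\mathbf 1\{k<k_0\}$. By (25) and Lemma 4.5,

$$
\alpha_k\lesssim\sum_{l<k}\frac{\|z_l\|_{\mathcal G}+\alpha_l'}{k-l}.
$$

By (18) and (20), it follows that $[\![\alpha_k]\!]\lesssim L^3U+L[\![\alpha_k']\!]$.

We bound the terms of $z_k'$ by Corollary 4.7, (13) and Lemma 4.8. Their contributions to $[\![\alpha_k']\!]$ are as follows, up to constants.

- The term $(Q_k-\bar Q)h_k^{\rm sig}$ contributes $L\varepsilon$.
- The term $(Q_k-\bar Q)h_k^{\rm noi}$ contributes $(\varepsilon+\sqrt{K\delta})\sqrt{LV}$.
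- The terms $(\bar Q-SM)h_k^{\rm noi}$ and $Q_kh_k^{\rm sam}$ contribute $L^{-9}U$.
- The last term contributes $L^{-10}[\![\alpha_k]\!]$.

Hence $[\![\alpha_k']\!]\lesssim L^{-9}U+L^{-10}[\![\alpha_k]\!]$. For large $n$, the two inequalities give

$$
[\![\alpha_k]\!]\lesssim L^3U,\qquad[\![\alpha_k']\!]\lesssim L^{-7}U. \tag{26}
$$

**Step 2: displacement.** Suppose that $k_0<t$. We claim that

$$
\sum_{k\le k_0}\|h_k\|_\infty\lesssim L^5B. \tag{27}
$$

Under (S1), splitting $P_k$ into two halves and using (11) gives $\|h_k^{\rm sig}\|_\infty\lesssim(k+1)^{-s/2-1/(2d+2)}$. These bounds sum to $O(K^\kappa)$. By (12) and (13), $\|S^*(e_k\mu_n)\|_\infty\lesssim\sqrt D\,\alpha_k$. So (27) follows from (24), (26) and Lemma 4.8.

Under (S2), write $h_k=H_k+\zeta_k$, where

$$
H_k=S^*(f^*-f_k),\qquad\zeta_k=S^*(\xi\mu_n)+S^*\big((f^*-f_k)(\mu_n-\mu)\big).
$$

For $k\le k_0$, the function $f^*-f_k=Sv-\eta\sum_{l<k}Q_lh_l$ is an integral of the features $\phi_\omega$ against a vector measure. By (24), Corollary 4.7, Lemma 4.8 and (26), the total variation of this measure is

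$$
\lesssim\|v\|_1+\sum_{l<k}\big(\|h_l\|_{\nu_m}+\Omega_l(h_l)\big)\lesssim L+L^3U\lesssim L^3\sqrt{1+V}.
$$

By (21), it follows that

$$
\sum_{k\le k_0}\|\zeta_k\|_\infty\lesssim L^4t\sqrt{(1+V)/n}=L^4\sqrt{KV(1+V)}. \tag{28}
$$

Next, (10) can be rewritten as

$$
f^*-f_{k+1}=(I-\eta T)(f^*-f_k)-\eta(Q_k-SM)H_k-\eta Q_k\zeta_k .
$$

We iterate this identity and apply $S^*$. By induction on $k$, Lemma 4.9 shows that $\|H_k\|_{\mathcal C}$ is finite and

$$
\|H_k\|_{\mathcal C}\lesssim\frac{K^\kappa}{k+1}+\sum_{l<k}\frac{\sqrt{K\rho}\,\|H_l\|_{\mathcal C}+\|\zeta_l\|_\infty}{k-l}.
$$

Sum over $k\le k_0$. Since $L\sqrt{K\rho}\to0$, the terms containing $H_l$ can be absorbed into the left side. With (28), this proves (27).

By (9), (27) and Lemma 4.2, each neuron has moved by at most $CL^5B/\sqrt m\le C\delta/L$ at time $k_0+1$. So $\theta^{k_0+1}$ is close when $n$ is large. By induction, (26) holds with $k_0=t$.

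**Step 3: conclusion.** Put $\hat W_t=\eta\sum_{k<t}\hat P_{t-1-k}z_k$. By (25), Lemma 4.5 and (26),

$$
\|e_t-\hat W_t\|_{L^2}\lesssim t^{-1/2}[\![\alpha_k']\!]\lesssim L^{-7}U/\sqrt t .
$$

Comparing the recursions for $\hat W_k$ and $W_k$ gives

$$
\hat W_t-W_t=\eta\sum_{k<t}\hat P_{t-1-k}(T-T_X)W_k .
$$

The function $W_k$ is independent of the data. By the moment bound (29), which is proved independently below,

$$
\mathbb E\|(T-T_X)W_k\|_{\mathcal H}^2\le\frac{\mathbb E\|W_k\|_{L^2}^2}n\lesssim\frac D{mn(k+1)}.
$$

Lemma 4.5 and Markov's inequality give $\|\hat W_t-W_t\|_{L^2}=O_{\mathbb P}(\sqrt{D/(mn)})=o_{\mathbb P}(U/\sqrt t)$. The target has entered all these estimates only through an upper bound on its norm. ∎

### 4.6 The variance term

Put $\psi_x=\eta\sum_{k<t}P_k\Theta(x,\cdot)$ and $\bar F_t=\frac1n\sum_i\xi_i\psi_{x_i}$.

**Proposition 4.10.** *We have $\|F_t-\bar F_t\|_{L^2}=o_{\mathbb P}(\sqrt{D/n})$. The summands $\xi_i\psi_{x_i}$ satisfy the hypotheses of Lemma A.5 in $L^2$, and their covariance has trace $\sigma^2\mathcal N(t)$.*

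*Proof.* Let $\bar F_k=\eta\sum_{l<k}P_lT(\xi\mu_n)$. As in Step 3,

$$
F_t-\bar F_t=\eta\sum_{k<t}\hat P_{t-1-k}(T-T_X)\bar F_k .
$$

For $k\le t$, we have $\|\eta\tilde T\sum_{l<k}P_l\|\le2$. With (5), this gives

$$
\max_{k\le t}\|\tilde T^{1/2}\bar F_k\|_{\mathcal H}\le2\|\tilde T^{-1/2}T(\xi\mu_n)\|_{\mathcal H}=O_{\mathbb P}(\sqrt{D/n}).
$$

By (E1), $\|\tilde T^{1/2}\hat P_j\tilde T^{1/2}\|\lesssim1/(j+1)$ for $j<t$. Using (E1) once more, we get $\|F_t-\bar F_t\|_{L^2}=O_{\mathbb P}(L^2D/n)$, which proves the first claim.

Since $\langle\psi_x,u\rangle_{L^2}=((I-P_t)u)(x)$, the covariance is $\sigma^2(I-P_t)^2$. Its norm is at most $\sigma^2$, and its trace is of order $D\to\infty$. By (5), $\sup_x\|\psi_x\|_{L^2}^2\lesssim D$, which gives uniform integrability. ∎

### 4.7 The width term

Put $\Xi(\omega)=P_t(\phi_\omega\cdot v^*(\omega))$. Its mean is $P_tf^*$, and its second moment is $\mathcal W(t;f^*)$. Let

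$$
\bar W_t=\frac1m\sum_{j\le m}\big(\Xi(\omega_j)-P_tf^*\big).
$$

This is the Monte Carlo error of the representation $f^*=Sv^*$, with the learned frequencies filtered out.

**Proposition 4.11.** *For every $k\ge0$,*

$$
\mathbb E\|W_k\|_{L^2}^2\lesssim\|f^*\|_{\mathcal H}^2\,(k+1)^{-1/(d+1)}/m. \tag{29}
$$

*For a fixed nonconstant $f^*\in\mathcal H$ and $t\to\infty$, the following hold.*

1. *$\mathbb E\|W_t-\bar W_t\|_{L^2}^2=o(1/(mK))$.*
2. *$\mathcal W(t;f^*)\asymp1/K$, and (8) holds when $\mu=\nu$.*
3. *The summands of $\bar W_t$ satisfy the hypotheses of Lemma A.5, and their covariance has trace $(1+o(1))\mathcal W(t;f^*)$.*

*Proof.* The function $W_t$ is the centered average over $\omega_1,\dots,\omega_m$ of

$$
\tilde\Xi(\omega)=\eta\sum_{k<t}P_{t-1-k}\big(\phi_\omega\cdot M_\omega h_k^{\rm sig}(\omega)\big).
$$

By (1), $\eta\sum_{k<t}Mh_k^{\rm sig}=v^*-JP_tf^*$. Therefore

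$$
\tilde\Xi(\omega)-\Xi(\omega)=\eta\sum_{k<t}(P_{t-1-k}-P_t)\big(\phi_\omega\cdot M_\omega h_k^{\rm sig}(\omega)\big)-P_t\big(\phi_\omega\cdot(JP_tf^*)(\omega)\big).
$$

Estimate (11) implies

$$
\|(P_{t-1-k}-P_t)\phi_\omega\|_{L^2}\lesssim\frac{k+1}t\,(t-k)^{-\frac1{2d+2}} .
$$

For $k\le t/2$ this follows by telescoping, and for $k>t/2$ by the triangle inequality. Put $u_k=\|P_{\lfloor k/2\rfloor}f^*\|_{\mathcal H}$, so that $(k+1)\|h_k^{\rm sig}\|_2\lesssim u_k$. Then

$$
\big(\mathbb E\|\tilde\Xi-\Xi\|_{L^2}^2\big)^{1/2}\lesssim\frac1t\sum_{k<t}u_k(t-k)^{-\frac1{2d+2}}+u_{2t}K^{-1/2}. \tag{30}
$$

Estimate (11) also gives

$$
\|\Xi(\omega)\|_{L^2}^2\lesssim|v^*(\omega)|^2/K. \tag{31}
$$

These bounds hold for every $t\ge1$, and $u_k\le\|f^*\|_{\mathcal H}$. This proves (29). Since $T$ is injective on $\mathcal H$, we have $u_k\to0$. Hence (30) is $o(K^{-1/2})$, which proves part 1.

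The upper bound in part 2 follows from (31). For the lower bound, (1) and (3) give $v^*=\sum_\ell\lambda_\ell^{-1}b_\ell\big(2(\Pi_\ell f^*)\,\omega+\nabla\Pi_\ell f^*\big)$, with the sum over $\lambda_\ell>0$. Thus

$$
\|(v^*)^\perp\|_2^2=\sum_{\ell:\,\lambda_\ell>0}\frac{\gamma_\ell}{\gamma_\ell+2}\,\frac{\|\Pi_\ell f^*\|_2^2}{\lambda_\ell}>0. \tag{32}
$$

Let $\psi=\phi_\omega\cdot c$. By (11), the function $\psi-P_t\psi=\eta\sum_{k<t}TP_k\psi$ has $\mathcal H$-norm $\lesssim\sqrt D\,|c|$. Project onto the degrees above $R\ge1$, and use (4) and Assumption 1. We obtain

$$
\|P_t\psi\|_{L^2}\ge R^{-1/2}\big(c_1|c^\perp|-C_1|c|(K/R)^{d/2}\big)
$$

with constants $c_1,C_1>0$. By (32), there is a set of positive measure on which $|(v^*)^\perp|$ is bounded below and $|v^*|$ is bounded above. Taking $R$ to be a large constant multiple of $K$ gives $\mathcal W(t;f^*)\gtrsim1/K$.

If $\mu=\nu$, then (4) gives

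$$
\mathcal W(t;f^*)=\sum_\ell d_\ell b_\ell^2(1-\eta\lambda_\ell)^{2t}\Big[\|v^*\cdot\omega\|_2^2+\frac{\gamma_\ell}d\|(v^*)^\perp\|_2^2\Big].
$$

We have $b_\ell^2\gamma_\ell=\lambda_\ell-2b_\ell^2$ and $\sum_\ell d_\ell b_\ell^2(1-\eta\lambda_\ell)^{2t}=O(K^{-3})$. So (8) follows from (32).

For part 3, note that $\|P_tf^*\|_{L^2}^2\lesssim1/t=o(1/K)$, which identifies the trace. Uniform integrability follows from (31) and part 2. It remains to bound the norm of the covariance. Let $\|u\|_{L^2}=1$ and $h=S^*P_tu$. Then $\langle u,\Xi(\omega)\rangle_{L^2}=h(\omega)\cdot v^*(\omega)$, with $\|h\|_2^2\lesssim1/t$ and $\|h\|_\infty^2\lesssim1/K$. For every $R>0$,

$$
\mathbb E\langle u,\Xi\rangle_{L^2}^2\lesssim\frac{R^2}t+\frac1K\int_{|v^*|>R}|v^*|^2\,d\nu .
$$

With $R=D^{1/4}$, this is $o(1/K)$, uniformly in $u$. ∎

*Proof of Theorem 3.1.* By Theorem 4.1 and Propositions 4.10 and 4.11,

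$$
f_t-f^*=-P_tf^*+\bar F_t+\bar W_t+o_{\mathbb P}(U/\sqrt t)\qquad\text{in }L^2 .
$$

The terms $\bar F_t$ and $\bar W_t$ are independent. Apply Lemma A.5 first to $\bar F_t$ with $b=-P_tf^*$, and then to $\bar W_t$ with $b=-P_tf^*+\bar F_t$. The squared norm of the main part is then the right side of (7). The remainder is negligible, because $\sigma^2\mathcal N(t)/n+\mathcal W(t;f^*)/m\asymp U^2/t$. The statements about $\mathcal W$ are part 2 of Proposition 4.11. ∎

## 5 Conclusion

We have determined the generalization error of a fully trained two-layer ReLU network, with exact constants, jointly in sample size, training time and width. The kernel curve acquires one further term, which dominates the noise variance when $mt\ll n$. For uniform inputs, the description extends to networks whose size is minimal for the statistical problem, up to logarithms.

The result has limits. It concerns two layers without biases, a fixed dimension $d\ge3$ and a mirrored initialization. The constants depend on $d$, and we have not optimized the exponent $A$ or the cubic factor in (6). The theorem covers neither interpolation nor widths below the effective dimension.

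For non-uniform inputs we reach the sharp threshold of Corollary 3.2, but not the minimal width. Our approach would need an analogue of (22) without rotational symmetry. Deeper networks remain open, as do scalings in which the neurons move further than the resolved length scale.

## Appendix A. Auxiliary results

The first four lemmas are known. The first is the operator Bernstein inequality with intrinsic dimension [22].

**Lemma A.1.** *Let $Z_1,\dots,Z_q$ be i.i.d. positive operators on a separable Hilbert space. Suppose that $\|\mathbb EZ_1\|\le1$ and $\operatorname{Tr}Z_1\le R$ almost surely, where $R\ge1$. Then, with probability at least $1-1/n$,*

$$
\Big\|\frac1q\sum_iZ_i-\mathbb EZ_1\Big\|\lesssim u+\sqrt u,\qquad u=\frac{R\ln(8Rn)}q .
$$

**Lemma A.2** ([24, Section 5.1]; [23, Theorem 2.14.1])**.** *Let $\mathcal E$ be a class of sets of fixed finite VC dimension, and let $\mathsf P_q$ be the empirical measure of $q\ge2$ i.i.d. points with law $\mathsf P$. With probability at least $1-q^{-2}$, every $E\in\mathcal E$ satisfies $\mathsf P_q(E)\lesssim\mathsf P(E)+(\ln q)/q$. Moreover, for every $u\in L^2(\mathsf P)$,*

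$$
\mathbb E\sup_{E\in\mathcal E}\Big|\int_Eu\,d(\mathsf P_q-\mathsf P)\Big|\lesssim q^{-1/2}\|u\|_{L^2(\mathsf P)} .
$$

**Lemma A.3** ([21, Theorem 2])**.** *Let $d\ge3$. With probability tending to one as $m\to\infty$, there is a coupling of $\nu_m$ and $\nu$ under which the two points are almost surely within distance $C((\ln m)/m)^{1/d}$.*

**Lemma A.4** ([20, Section 2.6])**.** *There is an integer $q=q(d)$ with the following property. Let $a$ be smooth on $[0,\infty)$, constant near zero and supported in $[0,2]$. For $R\ge1$, the kernel $\Lambda(z,\omega)=\sum_\ell a(\ell/R)\Pi_\ell(z,\omega)$ satisfies*

$$
|\Lambda(z,\omega)|+R^{-1}|\nabla_z\Lambda(z,\omega)|\le C_d\|a\|_{C^q}\,R^d(1+R|z-\omega|)^{-d-1}.
$$

We fix a smooth cutoff $0\le\chi\le1$ that equals one on $[0,1]$ and vanishes on $[2,\infty)$. We write $\Lambda_R$ for the kernel with $a=\chi$. It reproduces polynomials of degree at most $R$.

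**Lemma A.5.** *For each $n$, let $Z_1,\dots,Z_q$ be i.i.d. centered vectors in a Hilbert space with covariance $\Sigma$, and let $b$ be independent of them. Suppose that $q\to\infty$, that $\|\Sigma\|/\operatorname{Tr}\Sigma\to0$, and that the variables $\|Z_1\|^2/\operatorname{Tr}\Sigma$ are uniformly integrable. Then*

$$
\Big\|b+\frac1q\sum_iZ_i\Big\|^2=(1+o_{\mathbb P}(1))\Big(\|b\|^2+\frac{\operatorname{Tr}\Sigma}q\Big).
$$

*Proof.* By the weak law of large numbers, the diagonal terms sum to $(1+o_{\mathbb P}(1))\operatorname{Tr}\Sigma/q$. The sum of the off-diagonal terms has second moment at most $2\|\Sigma\|\operatorname{Tr}\Sigma/q^2$. Given $b$, the cross term has second moment at most $4\|b\|^2\|\Sigma\|/q$. Both are negligible compared with $(\|b\|^2+\operatorname{Tr}\Sigma/q)^2$. ∎

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 4.2

The hypotheses give $D/m,\ D/n,\ 1/D\le L^{-A}$. In particular $U^2\le1+V$, so $K\delta\le L^{-22}$. Considering $m\le n^2$ and $m>n^2$ separately, we get $(\ln m)/m\lesssim L/m+1/n$. Hence

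$$
(K\rho)^d\lesssim(K\delta)^d+LD/m+D/n .
$$

Part 1 follows for large $A$. The same bound shows that $(K\rho)^d\lesssim U$. Also, $t\delta/\sqrt n=\delta\sqrt{KV}\le K\delta U$. Each term in part 2 is therefore $\lesssim L^2K\delta U=\varepsilon^2$.

For part 3, we have $U/(1+V)\gtrsim\min(\sqrt V,1/\sqrt V)$. Here $\sqrt V/K\ge n^{-1/2}$. Since $V\le t$ and $d\ge3$,

$$
\frac1{K\sqrt V}\ge K^{-(d+3)/2}\ge\frac1D\ge\frac{L^A}n .
$$

Thus $\delta\ge L/n$.

Next, $U/(1+V)\gtrsim\sqrt{D/m}$. This is clear for $V\le1$, and it follows from (6) for $V>1$. So $\delta\sqrt m\gtrsim L^{-22}K^{d/2-1}$. Since $\kappa<d/2-1$, this exceeds $L^7K^\kappa$ when $A$ is large. Finally, (6) gives

$$
\delta\sqrt m\ge L^{A/2-22}\sqrt D\,U\quad\text{under (S1)},\qquad\delta\sqrt m\ge L^{A/2-22}\sqrt{K^{d-2}V(1+V)}\quad\text{under (S2)}.
$$

As $d\ge3$, these bounds cover the second term of $B$. ∎

### B.2 Proof of Corollary 3.3

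**Upper bound.** For the stated $t$, we have $V\asymp1$, and (6) holds. Uniformly on $\mathcal F_p$, each of $\|P_tf^*\|_{L^2}^2$, $\|F_t\|_{L^2}^2$ and $\|W_t\|_{L^2}^2$ is $O_{\mathbb P}(1/t)$, by Proposition 4.10 and (29). Theorem 4.1 gives the rate.

**A packing of $\mathcal F_p$.** The even harmonics with degrees in $[N,2N]$ span a space of dimension $q\asymp N^d$. Let $u$ be uniform on its unit sphere. By rotation invariance and (1), $\mathbb E|Ju(\omega)|^2\lesssim N^{d+1}$ for every $\omega$. Moments of linear functionals on a sphere are comparable, so $\mathbb E\|Ju\|_p^p\lesssim N^{p(d+1)/2}$.

Put $\Delta_N=aN^{-(d+1)/2}$ with a small constant $a>0$. Then $\Delta_Nu\in\mathcal F_p$ with probability at least $1/2$. A cap of radius $1/2$ has measure exponentially small in $q$. For large $N$, a maximal separated subset therefore gives $e^{cq}$ functions in $\mathcal F_p$, each of norm $\Delta_N$, with pairwise distances at least $\Delta_N/2$.

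**Minimax lower bound.** The Kullback–Leibler divergences between the corresponding samples are at most $2n\Delta_N^2/\sigma^2$. Take $N$ to be a large constant multiple of $n^{1/(2d+1)}$. Fano's inequality gives the lower bound $\Delta_N^2\asymp n^{-(d+1)/(2d+1)}$.

**Width lower bound.** If a network-valued estimator attains the rate, then every $f\in\mathcal F_p$ lies within distance $Cn^{-(d+1)/(4d+2)}$ of a network of width $2m$. Choose $N\asymp n^{1/(2d+1)}$ so that this distance is at most $\Delta_N/8$. Functions in $\mathcal F_p$ are bounded by one, so clipping the networks to $[-1,1]$ does not increase the distance. We obtain $e^{cq}$ clipped networks with pairwise distances at least $\Delta_N/4$.

The clipped networks have pseudo-dimension $O(m\ln(2m))$ [25]. The packing bound of [26] then gives $q\lesssim m\ln(2m)\ln n$. Hence $m\gtrsim n^{d/(2d+1)}(\ln n)^{-2}$. ∎
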